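\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[textwidth=6in,textheight=8.5in,centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{ISalgorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\one}{\mathbf{1}}
\newcommand{\as}{\stackrel{a.s.}{\longrightarrow}}
\newcommand{\law}{\stackrel{d}{\longrightarrow}}

\begin{document}
\title{A Short Proof of the Limit Theorem for Importance Sampling
with Estimated Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the main theorem of Tran, Scharth, Pitt and Kohn on
importance sampling squared (IS$^2$), which is importance sampling with an
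unbiased estimate in place of the likelihood. The theorem says that the IS$^2$
estimator is strongly consistent and asymptotically normal, and that its
variance estimator is strongly consistent. Our proof reads all three statements
from one vector of residuals. It needs no extended target distribution, no
delta method and no mixed moments. The existing arguments are already
elementary, so the saving is modest, and we say where it lies. With one further
estimate, the proof also shows that the variance estimator converges almost
surely to the correct limit, finite or infinite, without any second moment
condition. An example shows that this matters for the optimal proposal density.
\end{abstract}

\section{Introduction}

In many latent variable models the likelihood is an integral that can be
estimated without bias but cannot be computed. \cite{Tran} study importance
sampling (IS) for the parameters when such an estimate is used in the weights,
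and call the method IS$^2$. Their Theorem~1 justifies the method. It consists
of (i) a strong law, (ii) a central limit theorem and (iii) the strong
consistency of an estimator of the asymptotic variance.

This article proves that theorem from a single observation. Let $W_i$ be the
weights, scaled to have mean one, let $X_i$ be the weighted and centred values
of the integrand, and let $\delta$ be the estimation error. The residuals
$X_i-\delta W_i$ sum to zero, which determines $\delta$ and leads to (i) and
(ii). Their Euclidean length determines the variance estimator, so the triangle
inequality gives (iii).

Our argument is related to several earlier ones. \cite{Geweke} treats the case
of a known likelihood, where the asymptotic variance is also commonly derived
by the delta method \citep[see][Section~1.2]{DJKW}. \cite{Fearnhead} justify
random weights by enlarging the sample space. \cite{Tran} take the same route,
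following \cite{Pitt}, and build a joint posterior for the parameter and the
error in the log-likelihood. They then write $\delta$ as a ratio of averages
and apply Slutsky's theorem, a classical step that we keep. Conditioning on the
parameter, which we use instead of the enlargement, is the idea of proper
weighting in \cite{Liu}. \cite{Llorente} use it to prove consistency.
\cite{Vihola} use it to obtain versions of all three statements for Markov
chain samples, again assuming square integrable weights for (iii). These two
papers are the closest to ours. Comparing fitted and true residuals by the
triangle inequality is a familiar device in regression.

The proof is simpler than the original in two ways. First, one conditioning
step replaces the extended posterior, the extended proposal and the changes of
measure between them. Second, (iii) follows from one inequality. This part does
need an argument, because every summand in the variance estimator depends on
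the whole sample, and \cite{Tran} state the limit without giving one. The
routine remedy is to expand the square, check that the mixed term $X_iW_i$ is
integrable, and apply the strong law to three sums. In our proof the mixed term
never appears.

These gains are limited. Against the best combination of earlier arguments
known to us, namely conditioning, the ratio identity and expansion of the
square, only the second saving remains, and it is small. We do not improve on
that combination for (i) and (ii). Remark~\ref{rem:minimal} explains why there
is little room to do so.

The inequality used for (iii) also isolates the only place where the variance
of the weights enters, and Theorem~\ref{thm:free} removes this hypothesis. It
is known to be unnecessary for the central limit theorem
\citep[e.g.][Section~3.2]{DL}. For ratio estimators in regenerative simulation,
\cite{GI} weaken the usual moment conditions and obtain a variance estimator
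that is consistent in probability. We are not aware of an earlier almost sure
result. Theorem~\ref{thm:free} is not used in the proof of the main theorem.

\section{Models with estimated likelihoods}

Consider a prior density $p(\theta)$ on $\Theta\subset\mathbb{R}^d$ and a
likelihood $p(y|\theta)$, with marginal likelihood $0<p(y)<\infty$ and
posterior density $\pi(\theta)=p(\theta)p(y|\theta)/p(y)$. Typically
$p(y|\theta)=\int p(y,\alpha|\theta)\,d\alpha$ for a latent vector $\alpha$,
and simulating $N$ particles gives an estimate $\wh p_N(y|\theta)\ge0$. We keep
$N$ fixed, although it may depend on $\theta$. The parameters are drawn from a
proposal density $g$.

\begin{assumption}\label{ass}
For each $\theta\in\Theta$, the estimate $\wh p_N(y|\theta)$ has mean
$p(y|\theta)$, and $g(\theta)>0$ if $\pi(\theta)>0$.
\end{assumption}

These are the unbiasedness and support conditions of \cite{Tran}. As they do,
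we write $\wh p_N(y|\theta)=p(y|\theta)e^z$. We allow $z=-\infty$ and do not
require $z$ to have a density. Where the likelihood vanishes, so does its
estimate almost surely, and we put $z=0$. For a measurable function $h$, define
\begin{equation}\label{eq:J}
J(h):=\int_{\{\pi>0\}} h(\theta)^2\,\frac{\pi(\theta)^2}{g(\theta)}\,
\E(e^{2z}|\theta)\,d\theta\ \in[0,\infty],
\end{equation}
with the convention $0\cdot\infty=0$. This is the integral in their
condition~(7).

\section{Convergence of the IS$^2$ method}

Let $\varphi$ be a $\pi$-integrable function. The aim is to estimate
$\mu:=\E_\pi(\varphi)$.

\begin{ISalgorithm}[IS$^2$]
Independently for $i=1,\dots,M$, draw $\theta_i$ from $g$, simulate
$\wh p_N(y|\theta_i)$, and set
$\wt w_i=p(\theta_i)\wh p_N(y|\theta_i)/g(\theta_i)$.
\end{ISalgorithm}

The estimators of $\mu$ and of the asymptotic variance are
\begin{equation}\label{eq:est}
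\wh\varphi:=\frac{\sum_{i=1}^M\varphi(\theta_i)\wt w_i}{\sum_{i=1}^M\wt w_i},
\qquad
\wh\sigma^2:=\frac{M\sum_{i=1}^M(\varphi(\theta_i)-\wh\varphi)^2\wt w_i^2}
{\big(\sum_{i=1}^M\wt w_i\big)^2}.
\end{equation}
Both are taken to be zero if all the weights vanish. Let
\[
\sigma^2:=J(\varphi-\mu)
=\E_\pi\Big\{(\varphi(\theta)-\mu)^2\,\frac{\pi(\theta)}{g(\theta)}\,
\E(e^{2z}|\theta)\Big\}.
\]
The next result is Theorem~1 of \cite{Tran}, with the moment conditions imposed
only for the $N$ in use. All limits are as $M\to\infty$, and the Appendix
contains the proofs.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\varphi$ be $\pi$-integrable.
\begin{itemize}
\item[(i)] $\wh\varphi\as\mu$.
\item[(ii)] If $J(\varphi)$ and $J(1)$ are finite, then $\sigma^2<\infty$ and
$\sqrt M(\wh\varphi-\mu)\law\N(0,\sigma^2)$.
\item[(iii)] Under the conditions of (ii), $\wh\sigma^2\as\sigma^2$.
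\end{itemize}
\end{theorem}

\begin{remark}\label{rem:minimal}
Like the original proof, ours quotes the classical strong law and central limit
theorem. Any proof must either quote or reprove them. To see this, take
$\Theta=(0,1)$, let the prior, the proposal, the likelihood and its estimate
all equal one, and let $\varphi$ be a quantile function. Then $\wh\varphi$ is
the mean of a sample from an arbitrary integrable distribution, and (i) and
(ii) are those two theorems.
\end{remark}

\subsection{The marginal likelihood and the inflation factor}

The other two theorems of \cite{Tran} follow from the same moment calculation.
Let $\wh p(y):=M^{-1}\sum_i\wt w_i$, and let $\sigma^2_{\rm IS}$ be the value
of $\sigma^2$ when the likelihood is known, that is, when $z=0$.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold and let $\varphi$ be $\pi$-integrable.
\begin{itemize}
\item[(i)] $\wh p(y)$ is unbiased and strongly consistent for $p(y)$.
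\item[(ii)] If $v:=p(y)^2(J(1)-1)$ is finite, then $\wh p(y)$ has variance
$v/M$,
\[
\sqrt M\big(\wh p(y)-p(y)\big)\law\N(0,v)
\quad\text{and}\quad
\frac1M\sum_{i=1}^M\big(\wt w_i-\wh p(y)\big)^2\as v.
\]
\item[(iii)] If $z|\theta\sim\N(-s^2/2,s^2)$ for every $\theta$, then
$\sigma^2=e^{s^2}\sigma^2_{\rm IS}$.
\end{itemize}
\end{corollary}

In their Theorem~2(iii) the limit is written as the variance of $\wh p(y)$. It
should be read as $M$ times that variance, which is $v$.

\subsection{The effect of weights with infinite variance}

The moment conditions in Theorem~\ref{thm:main}(iii) can be dropped altogether.

\begin{theorem}\label{thm:free}
Let Assumption~\ref{ass} hold and let $\varphi$ be $\pi$-integrable. Then
$\wh\sigma^2\as\sigma^2$, whether $\sigma^2$ is finite or infinite. If it is
finite, then also $\sqrt M(\wh\varphi-\mu)\law\N(0,\sigma^2)$.
\end{theorem}

\section{Application to the optimal proposal}

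Suppose that $z$ is distributed as in Corollary~\ref{cor}(iii). By the
Cauchy--Schwarz inequality, $\sigma^2\ge e^{s^2}(\E_\pi|\varphi-\mu|)^2$, with
equality when $g\propto|\varphi-\mu|\pi$ \citep[see][]{Geweke,Llorente}. This
proposal can violate the conditions of Theorem~\ref{thm:main}(ii) in very
simple problems.

Let $\pi$ be uniform on $\Theta=(-1,1)\setminus\{0\}$ and let
$\varphi(\theta)=\theta$. The optimal proposal is $g(\theta)=|\theta|$, and
\[
J(1)=e^{s^2}\int_{-1}^1\frac{d\theta}{4|\theta|}=\infty,
\qquad
\sigma^2=e^{s^2}\int_{-1}^1\frac{|\theta|}{4}\,d\theta=\frac{e^{s^2}}4 .
\]
Parts (ii) and (iii) of Theorem~\ref{thm:main} do not apply, but
Theorem~\ref{thm:free} gives both conclusions.

\section{Conclusions}

Beyond the classical limit theorems, the convergence theory of IS$^2$ needs one
conditioning step, a ratio identity and the triangle inequality. A finite
variance for the weights shortens the proof that the variance estimator is
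strongly consistent, but the result holds without it.

\appendix
\section{Proofs}

Theorem~\ref{thm:main} uses three standard facts \citep[see][]{Durrett}, in
which $U_1,U_2,\dots$ are independent and identically distributed (i.i.d.).
\begin{itemize}
\item \emph{Strong law.} If $\E|U_1|<\infty$, then
$M^{-1}\sum_{i\le M}U_i\as\E U_1$.
\item \emph{Central limit theorem.} If $\E U_1=0$ and $\E U_1^2<\infty$, then
$M^{-1/2}\sum_{i\le M}U_i\law\N(0,\E U_1^2)$.
\item \emph{Slutsky's theorem.} If $A_M\law A$ and $B_M\to1$ in probability,
then $A_M/B_M\law A$, however the ratio is defined when $B_M=0$.
\end{itemize}
For a vector $a=(a_1,\dots,a_M)$, write $\ov a=M^{-1}\sum_i a_i$ and
$\|a\|=(M^{-1}\sum_i a_i^2)^{1/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the i.i.d.\ pairs
\[
W_i:=\frac{\wt w_i}{p(y)}=\frac{\pi(\theta_i)}{g(\theta_i)}\,e^{z_i},
\qquad X_i:=(\varphi(\theta_i)-\mu)W_i .
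\]
Conditioning on $\theta_1$ and using Assumption~\ref{ass} gives
\begin{equation}\label{eq:mom}
\E[h(\theta_1)W_1]=\E_\pi(h),\qquad \E[h(\theta_1)^2W_1^2]=J(h),
\end{equation}
first for $h\ge0$ and hence for every $\pi$-integrable $h$. Thus $\E W_1=1$ and
$\E X_1=0$, so $\ov W\as1$ and $\ov X\as0$. Let $\delta:=\wh\varphi-\mu$. Since
$(\varphi(\theta_i)-\wh\varphi)W_i=X_i-\delta W_i$, the definitions
\eqref{eq:est} become, once $\ov W>0$,
\begin{equation}\label{eq:key}
\delta=\ov X/\ov W,\qquad \wh\sigma=\|X-\delta W\|/\ov W .
\end{equation}

(i) The first identity gives $\delta\as0$.

(ii) By \eqref{eq:mom}, $\sigma^2=\E X_1^2\le2J(\varphi)+2\mu^2J(1)<\infty$.
The central limit theorem and Slutsky's theorem give
$\sqrt M\delta=\sqrt M\,\ov X/\ov W\law\N(0,\sigma^2)$.

(iii) By the second identity and the triangle inequality,
\begin{equation}\label{eq:tri}
\big|\,\ov W\wh\sigma-\|X\|\,\big|\le|\delta|\,\|W\| .
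\end{equation}
The strong law gives $\|X\|^2\as\sigma^2$ and $\|W\|^2\as J(1)<\infty$. Since
$\delta\as0$ and $\ov W\as1$, it follows that $\wh\sigma\as\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $\wh p(y)=p(y)\ov W$, and by \eqref{eq:mom} the $W_i$ have mean $1$ and
variance $J(1)-1$. The sample variance in (ii) equals
$p(y)^2(\|W\|^2-\ov W^2)$. So (i) and (ii) follow from the strong law and the
central limit theorem. For (iii), substitute
$\E(e^{2z}|\theta)=e^{-s^2+2s^2}=e^{s^2}$ in \eqref{eq:J}.
\end{proof}

Theorem~\ref{thm:free} also uses Doob's inequality \citep[see][]{Durrett}: a
nonnegative submartingale $Y_1,\dots,Y_n$ satisfies
$\Prob(\max_{M\le n}Y_M>t)\le\E Y_n/t$ for $t>0$. We combine it with truncation
along powers of two, as in standard proofs of strong laws.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Relations \eqref{eq:mom}--\eqref{eq:tri} and the limits $\ov W\as1$ and
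$\delta\as0$ were obtained without assuming any finite second moment.

Suppose first that $\sigma^2=\E X_1^2<\infty$. The central limit theorem for
$\wh\varphi$ and the limit $\|X\|\as\sigma$ follow as before. Put
$S_M=\sum_{i\le M}X_i$ and $Q_M=\sum_{i\le M}W_i^2$, so that
$\delta^2\|W\|^2=S_M^2Q_M/(M^3\ov W^2)$. By \eqref{eq:tri}, it suffices to show
that
\begin{equation}\label{eq:goal}
S_M^2Q_M/M^3\as0 .
\end{equation}
Fix an integer $n\ge1$, and let $V_i=W_i^2\one\{W_i\le n\}$ and
$Y_M=S_M^2\sum_{i\le M}V_i$. Each $Y_M$ is nonnegative and integrable. If
$\mathcal F_M$ is generated by the first $M$ pairs $(W_i,X_i)$, then
\[
\E(Y_{M+1}|\mathcal F_M)\ge\E(S_{M+1}^2|\mathcal F_M)\sum_{i\le M}V_i
=(S_M^2+\sigma^2)\sum_{i\le M}V_i\ge Y_M ,
\]
so $(Y_M)$ is a submartingale. Because $S_n-X_1$ is centred and independent of
$(X_1,V_1)$,
\[
\E Y_n=n\,\E(V_1S_n^2)=n\,\E(V_1X_1^2)+n(n-1)\sigma^2\,\E V_1 .
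\]
Unless one of $W_1,\dots,W_n$ exceeds $n$, we have $S_M^2Q_M=Y_M$ for all
$M\le n$. Doob's inequality therefore gives, for $\varepsilon>0$,
\begin{multline*}
\Prob\Big(\max_{M\le n}S_M^2Q_M>\varepsilon n^3\Big)\\
\le\E\big[n\one\{W_1>n\}\big]
+\frac1\varepsilon\,\E\Big[\Big(\frac{X_1^2W_1^2}{n^2}
+\frac{\sigma^2W_1^2}{n}\Big)\one\{W_1\le n\}\Big].
\end{multline*}
Now let $n$ run through $1,2,4,\dots$. For each $w>0$, summing geometric series
gives
\[
\sum_{n<w}n\le2w,\qquad \sum_{n\ge w}\frac{w^2}{n^2}\le2,\qquad
\sum_{n\ge w}\frac{w^2}{n}\le2w .
\]
Since $\E W_1=1$, the probabilities above sum to at most
$2+4\sigma^2/\varepsilon$, so almost surely only finitely many of these events
occur. Choosing the power of two with $M\le n<2M$ shows that
$S_M^2Q_M\le8\varepsilon M^3$ for all large $M$. Taking
$\varepsilon=1,\frac12,\frac13,\dots$ proves \eqref{eq:goal}.

Suppose now that $\sigma^2=\infty$. For an integer $K\ge1$, let
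$X_i'=X_i\one\{W_i+|X_i|\le K\}$. Discard the coordinates with $W_i+|X_i|>K$
and apply the triangle inequality to the rest. This gives
\[
\ov W\wh\sigma=\|X-\delta W\|\ge\|X'\|-K|\delta| .
\]
By the strong law, $\liminf\wh\sigma^2\ge\E[(X_1')^2]$ almost surely. By
monotone convergence, the right side increases to $\E X_1^2=\infty$ as
$K\to\infty$.
\end{proof}

\end{document}
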